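# Selection Consistency for Global Fréchet Regression: Two Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Tucker, Wu and Müller (2023) concerns the Fréchet ridge selection operator. It asserts that, for every diverging tuning sequence $\tau_n$, the weights of important predictors diverge and all other weights vanish. This theorem cannot be proved at full strength, because its second assertion is false. It fails in a linear model whenever $\tau_n$ is not $o(n^{1/3})$, and in a model with tree-valued responses for every diverging $\tau_n$. We give short, self-contained proofs of a corrected version. The first assertion holds almost surely, for every diverging $\tau_n$, by compactness. The second holds for slowly diverging $\tau_n$ under a curvature condition on the prediction risk. For Euclidean linear models $\tau_n=o(n^{1/3})$ suffices, and this rate is sharp.

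Key words: Metric space valued data, Ridge regression, Sticky Fréchet means, Tuning parameter, Variable selection.

## 1 Introduction

### 1.1 Background and Motivation

Global Fréchet regression (Petersen and Müller 2019) relates a response in a metric space to Euclidean predictors without using coefficients. To select predictors in this model, Tucker, Wu and Müller (2023), henceforth TWM, adapted the ridge selection operator of Wu (2021). Their method, FRiSO, divides a budget $\tau_n$ among inverse ridge penalties so as to minimize the training error. Their Theorem 1 claims that, under the conditions recalled below, every sequence $\tau_n\to\infty$ gives

$$\hat\lambda_j\xrightarrow{p}\infty\quad(j\in\mathcal I),\qquad \hat\lambda_j\xrightarrow{p}0\quad(j\notin\mathcal I),\tag{1}$$

where $\mathcal I$ is the important predictor set. Coulter et al. (2024) developed fast algorithms for the method. Yang et al. (2025) pointed out that (1) is weaker than exact recovery of $\mathcal I$, but did not dispute (1). We know of no other proof of (1) and of no earlier counterexample.

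The argument of TWM has two gaps. It bounds the training error only from above, whereas excluding a candidate minimizer requires a lower bound. It also compares two allocations through their bias terms alone. The gain from reallocating a fixed amount of weight is of order $\tau_n^{-3}$, and the neglected effects can be as large or larger. The first gap can be closed, but the second requires different hypotheses. Our result for unimportant predictors is therefore weaker than the one claimed.

The proofs borrow three ideas. The compactness argument is that of Wald (1949). The two competing allocations in Lemma 2 are those of TWM. The tree example uses the stickiness of Fréchet means studied by Hotz et al. (2013). We have not consulted the full text of Wu (2021) and claim no priority over it for scalar responses.

Section 1.2 fixes notation, and Section 2 compactifies the set of penalties. Section 3 states the corrected theorem, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the appendix.

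### 1.2 Preliminaries

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Here $Y$ lies in a metric space $(\Omega,d)$, and $X$ lies in a compact set $\mathcal X\subset\{x\in\mathbb R^p:\|x\|\le B\}$, with mean $\mu$ and positive definite covariance $\Sigma$. Define

$$m(x)=\arg\min_\omega E\{d^2(Y,\omega)\mid X=x\},$$

$$M(\omega,z)=E\big[\{1+(z-\mu)^T\Sigma^{-1}(X-\mu)\}\,d^2(Y,\omega)\big],\qquad L(z)=\arg\min_\omega M(\omega,z).$$

The sample versions of $\mu,\Sigma,M,L$ are $\bar x,\hat\Sigma,M_n,\hat L$. Sample minimizers are assumed to exist, and any measurable choice is allowed. We assume the global model throughout: $m(x)$ is unique and equals $L(x)$ for $x\in\mathcal X$.

The important set $\mathcal I$ is the smallest set such that $Y$ is conditionally independent of $X_{\mathcal J}$ given $X_{\mathcal I}$, where $\mathcal J=\mathcal I^c$. We take $\mathcal I=\{1,\dots,q\}$ with $q\ge1$. Block subscripts 1 and 2 refer to $\mathcal I$ and $\mathcal J$, and matrix norms are Frobenius norms.

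TWM impose three conditions that Petersen and Müller (2019) formulated for totally bounded $\Omega$. Each is uniform over $\|z\|\le B$.

- **(U0)** $L(z)$ and, almost surely, $\hat L(z)$ exist and are unique. For each $\eta>0$ there is $\zeta>0$ such that $M(\omega,z)-M(L(z),z)\ge\zeta$ whenever $d(\omega,L(z))>\eta$. The same holds for $M_n,\hat L$ with probability tending to one.
- **(U1)** If $N_z(r,t)$ is the number of balls of radius $rt$ needed to cover the ball of radius $r$ about $L(z)$, then $\int_0^1\sup_z\sqrt{1+\log N_z(r,t)}\,dt=O(1)$ as $r\to0$.
- **(U2)** There are $c,\eta>0$ and $\alpha>1$ such that $M(\omega,z)-M(L(z),z)\ge c\,d^\alpha(\omega,L(z))$ whenever $d(\omega,L(z))<\eta$.

## 2 Individually Penalized Ridge Fréchet Regression

Ridge Fréchet regression replaces $\Sigma^{-1}$ in $M$ by $K_\lambda=\{\Sigma+\mathrm{diag}(\lambda^{-1})\}^{-1}$. With $t_j=\lambda_j/(1+\lambda_j)$ and $T=\mathrm{diag}(t)$,

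$$K_\lambda=(T\Sigma+I-T)^{-1}T.\tag{2}$$

The inverse exists for every $t\in[0,1]^p$. Indeed, a null vector vanishes where $t_j=0$, and its remaining coordinates solve a homogeneous positive definite system. Thus $K_\lambda$ is smooth in $(t,\Sigma)$ and extends to the compact set $\Lambda=[0,\infty]^p$.

Put $S_\lambda=\Sigma K_\lambda$. Comparing weights shows that the ridge fit and its sample version are unpenalized fits at shrunken predictors:

$$R(x;\lambda)=L(\mu+S_\lambda(x-\mu)),\qquad \hat R(x;\lambda)=\hat L(\bar x+\hat S_\lambda(x-\bar x)).\tag{3}$$

Let $\mathcal Z$ be the compact set of points $\mu+S_\lambda(x-\mu)$ with $x\in\mathcal X$ and $\lambda\in\Lambda$. These points may leave the ball of radius $B$, so we make explicit the sense in which $R$ is well defined.

**Condition [U]:** $\Omega$ is totally bounded. For each $z\in\mathcal Z$, every minimizing sequence of $M(\cdot,z)$ converges to $L(z)$.

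For compact $\Omega$ this says only that $R$ is uniquely defined, which TWM presuppose. For totally bounded $\Omega$ it follows from (U0) on a ball containing $\mathcal Z$.

Define the training error, the risk and their largest discrepancy by

$$f_n(\lambda)=\frac1n\sum_{i=1}^n d^2(Y_i,\hat R(x_i;\lambda)),\qquad f(\lambda)=E\,d^2(Y,R(X;\lambda)),\qquad \varepsilon_n=\sup_{\Lambda}|f_n-f|.$$

**Lemma 1.** *Under [U], $f$ is continuous on $\Lambda$ and $\varepsilon_n\to0$ almost surely.*

## 3 Variable Selection for Global Fréchet Regression

### 3.1 The Selector and the Original Conditions

The selector $\hat\lambda$ minimizes $f_n$ over the simplex $\{\lambda\ge0:\sum_j\lambda_j=\tau_n\}$. For any $\lambda$ we write

$$\nu=(1/\lambda_1,\dots,1/\lambda_q),\qquad \delta=\max_{j\le q}\nu_j,\qquad s=\sum_{j\in\mathcal J}\lambda_j,$$

and $\hat s$ denotes the value of $s$ at $\hat\lambda$. In this notation the conditions of TWM are as follows.

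**Condition [A]:** $Z=X_{\mathcal J}-\mu_{\mathcal J}-\Sigma_{21}\Sigma_{11}^{-1}(X_{\mathcal I}-\mu_{\mathcal I})$ satisfies $E(Z\mid X_{\mathcal I})=0$.

**Condition [C]:** $E\,d^2(L(X),R(X;\lambda))>0$ for every $\lambda\in\Lambda$ with $\lambda_j<\infty$ for some $j\in\mathcal I$.

**Condition [D]:** For each fixed $\lambda_{\mathcal J}$, the bias $E\,d^2(L(X),R(X;\lambda))$ has zero gradient and positive definite Hessian in $\nu$ at $\nu=0$.

TWM state [A] through $E\{\Sigma_{\mathcal A,\mathcal A}^{-1}(X_{\mathcal A}-\mu_{\mathcal A})\mid X_{\mathcal I}\}$ for $\mathcal A\supseteq\mathcal I$. Multiplication by $\Sigma_{\mathcal A,\mathcal A}$ shows that the two forms are equivalent. We read [C] as including infinite ridge penalties, since TWM allow $\lambda_j=0$. Their Condition [B] is then the case $\lambda\in\{0,\infty\}^p$ of [C]. Their theorem assumes (U0)–(U2) and [A]–[C], and their proof also uses [D].

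### 3.2 Selection Consistency

Under [A], conditioning on $X_{\mathcal I}$ gives

$$M(\omega,z)=E\big[\{1+(z_{\mathcal I}-\mu_{\mathcal I})^T\Sigma_{11}^{-1}(X_{\mathcal I}-\mu_{\mathcal I})\}\,d^2(Y,\omega)\big],$$

so we may write $L(z)=L(z_{\mathcal I})$. For $u\in\mathbb R^q$ and a $q\times p$ matrix $A$, put

$$\rho(u,x_{\mathcal I})=E\{d^2(Y,L(u))\mid X_{\mathcal I}=x_{\mathcal I}\},\qquad \Phi(A)=E\,\rho(\mu_{\mathcal I}+A(X-\mu),X_{\mathcal I}).$$

Thus $\Phi(A)$ is the prediction risk after a linear distortion of the predictors. It is smallest at $A_0=(I,0)$. We replace [D] by a condition on this risk.

**Condition [E]:** For some $\eta>0$ and all $x\in\mathcal X$, the function $\rho(\cdot,x_{\mathcal I})$ is defined and differentiable within distance $\eta$ of $x_{\mathcal I}$, with uniformly bounded gradient. Near $A_0$, the function $\Phi$ is twice continuously differentiable and

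$$c\|G\Delta\|^2\le\Phi''(A)[\Delta,\Delta]\le C\|G\Delta\|^2\quad\text{for all }\Delta\in\mathbb R^{q\times p},\tag{4}$$

for constants $c,C>0$ and a fixed matrix $G$ with no zero column.

If the continuous Hessian is positive definite at $A_0$, then (4) holds with $G=I$. A general $G$ accommodates the linear model $E(Y\mid X)=\beta_0+\beta^TX$. There $\Phi(A)-\Phi(A_0)=\|\beta_{\mathcal I}^T(A-A_0)\Sigma^{1/2}\|^2$, so one can take $G=\beta_{\mathcal I}^T$.

Unimportant predictors are handled by the following deterministic comparison. Moving weight $s$ to the important predictors gains order $s\tau^{-3}$, while leaving it in place gains at most order $\tau^{-4}$, up to an error $\varepsilon$.

**Lemma 2.** *Let $c,C,\delta_0>0$ and $\varepsilon\ge0$. Suppose that functions $F$ and $g$ satisfy, for all finite $\lambda\ge0$ with $\delta\le\delta_0$ and all $\theta\in(0,1]$,*

$$F(\lambda)\ge g(\nu)-C\delta^4-\varepsilon,\qquad F(\lambda)\le g(\nu)+\varepsilon\ \text{ if }s=0,\tag{5}$$

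$$c\delta^2\le g(\nu)\le C\delta^2,\qquad g(\nu)-g(\theta\nu)\ge c(1-\theta)\delta^2.\tag{6}$$

*Then there are $\delta_1,C'>0$, depending only on $c,C,\delta_0,q$, such that every minimizer of $F$ over $\{\lambda\ge0:\sum_j\lambda_j=\tau\}$ with $\delta\le\delta_1$ satisfies $s\le C'(\tau^{-1}+\tau^3\varepsilon)$.*

**Theorem 1.** *Assume [U] and [C], and let $\tau_n\to\infty$.*

*(a) For every $j\in\mathcal I$, $\hat\lambda_j\to\infty$ almost surely.*

*(b) If [A] and [E] also hold, then $\hat s=O(\tau_n^{-1}+\tau_n^3\varepsilon_n)$ almost surely. In particular, (1) holds whenever $\tau_n^3\varepsilon_n\xrightarrow{p}0$.*

Since $\varepsilon_n\to0$ and $\varepsilon_n$ does not depend on $\tau_n$, the last requirement holds for all sufficiently slowly diverging sequences. Part (a) uses neither [A] nor [D]. Neither part uses (U2) or the entropy condition (U1), which can fail in Wasserstein space (Im, Jeon and Park 2026). When these conditions are available, they give an explicit rate.

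**Proposition 1.** *Let $\Omega$ be totally bounded, and let (U0)–(U2) hold on a ball whose interior contains $\mathcal Z$. Then $\varepsilon_n=O_p(n^{-\kappa})$ for every $\kappa<\frac12\min\{1,1/(\alpha-1)\}$.*

For $\alpha=2$, Theorem 1(b) therefore allows $\tau_n=O(n^\gamma)$ for any $\gamma<1/6$.

### 3.3 Euclidean Responses

For linear models, Lemma 2 gives a better rate and Condition [A] is not needed.

**Theorem 2.** *Let $\Omega\subseteq\mathbb R^k$ be closed and convex, with the Euclidean metric, and let $E\|Y\|^2<\infty$. Suppose that $E(Y\mid X=x)=\beta_0+\beta^Tx$ lies in the interior of $\Omega$ for all $x\in\mathcal X$, and that the nonzero rows of $\beta$ are those in $\mathcal I$. If $\tau_n\to\infty$, then $\hat\lambda_j\to\infty$ almost surely for $j\in\mathcal I$, and*

$$\hat s=O_p(\tau_n^{-1}+\tau_n^3/n).$$

*Hence (1) holds if also $\tau_n=o(n^{1/3})$.*

## 4 Counterexamples

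Both examples have $p=2$ and $\mathcal I=\{1\}$.

### 4.1 Fréchet Regression on an Interval

**Example 4.1.** *Let $X_1,X_2,\epsilon$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Let $Y=X_1+\epsilon$ and $\Omega=[-4,4]$.*

**Proposition 2.** *Example 4.1 satisfies the global model, (U0)–(U2), [U] and [A]–[E]. For $\tau_n\to\infty$, we have $\hat\lambda_2\xrightarrow{p}0$ if and only if $\tau_n=o(n^{1/3})$. If $\tau_n/n^{1/3}\to\infty$, then $\hat\lambda_2\xrightarrow{p}\infty$.*

The choice $\tau_n=\sqrt n$ thus disproves Theorem 1 of TWM. The example also shows that the rate in Theorem 2 is sharp.

### 4.2 Fréchet Regression on a Tree

A restriction on $\tau_n$ does not by itself repair the original theorem.

**Example 4.2.** *Let $\Omega$ consist of six copies of $[0,2]$ joined at their zero endpoints, with the path metric. Write $o$ for the junction and $(\ell,t)$ for the point at distance $t$ along leg $\ell\in\{0,\dots,5\}$. Let $X$ equal $(1,3)$, $(-1,3)$, $(-1,-3)$ with probabilities $\frac12,\frac14,\frac14$, and take $B=\sqrt{10}$. Given $X$, let $Y=(0,1)$ if $X_1=1$, and let $Y$ be uniform on $\{(\ell,1):1\le\ell\le5\}$ otherwise.*

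**Proposition 3.** *Example 4.2 satisfies the global model, (U0)–(U2), [U] and [A]–[D]. For every $\tau_n\to\infty$, we have $\hat\lambda_2\to1/9$ almost surely.*

As for any discrete design, $\hat\Sigma$ can be singular at a fixed $n$. The sample existence and uniqueness in (U0) are therefore understood here to hold almost surely for all large $n$. Example 4.1 needs no such convention.

In Example 4.2, $X_2$ is a proxy for $X_1$ that is noisy only when $X_1=-1$. There the fit sticks to the junction, so the noise costs nothing. Condition [E] excludes this, whereas [D] does not.

## 5 Concluding Remarks

The two assertions in (1) need different hypotheses. Important predictors are retained for every diverging budget. Removing the others requires both a limit on the budget and a condition beyond [D]. We do not claim that [E] is the weakest such condition, or that the rate obtained from Proposition 1 is optimal. Like (1), our results concern convergence of the weights and do not assert that the unimportant ones are exactly zero.

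## Appendix

Except in the proof of Lemma 2, $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Lemma 1.** The functions $\omega\mapsto d^2(y,\omega)$ are uniformly bounded and uniformly Lipschitz. The strong law on finite nets of $\Omega$, together with $\bar x\to\mu$ and $\hat\Sigma\to\Sigma$, shows that almost surely $M_n\to M$ uniformly over $\omega\in\Omega$ and bounded $z$. Fix such an outcome.

Let $(x^{(k)},\lambda^{(k)})\to(x,\lambda)$ in $\mathcal X\times\Lambda$, and let $n_k\to\infty$. By (2) and (3), the population criterion at $(x^{(k)},\lambda^{(k)})$ and its sample version of size $n_k$ both converge uniformly to the criterion defining $R(x;\lambda)$. By [U], their minimizers converge to $R(x;\lambda)$. Since $\mathcal X\times\Lambda$ is compact, $R$ is uniformly continuous and $\sup d(\hat R,R)\to0$.

We may therefore replace $\hat R$ by $R$ in $f_n$ at a uniform cost of $o(1)$. The functions $\lambda\mapsto d^2(y,R(x;\lambda))$ are bounded and equicontinuous. Hence $f$ is continuous, and the strong law on finite nets of $\Lambda$ gives $\varepsilon_n\to0$. □

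**Proof of Lemma 2.** Take $\delta_1=\min\{\delta_0,1,\sqrt{c/(2C)}\}$, and let $\lambda$ be a minimizer with $\delta\le\delta_1$. The budget forces $\delta\ge q/\tau$, so $\tau\ge1$. Comparison with the equal split of $\tau$ over $\mathcal I$ gives

$$\tfrac c2\delta^2\le Cq^2\tau^{-2}+2\varepsilon.$$

Comparison with the feasible point $(\lambda_{\mathcal I}/\theta,0)$, where $\theta=1-s/\tau$, gives

$$c\,(s/\tau)\,\delta^2\le C\delta^4+2\varepsilon.$$

As $\delta\ge1/\tau$, it follows that $cs\le C\tau\delta^2+2\tau^3\varepsilon$. Substituting the first bound for $\delta^2$ proves the claim. □

**Proof of Theorem 1.** (a) Put $f_0=f(\infty,\dots,\infty)=E\,d^2(Y,m(X))$. Conditioning on $X$ shows that $f(\lambda)\ge f_0$, with equality only if $R(X;\lambda)=m(X)$ almost surely. Fix $r<\infty$. By [C] and continuity, the minimum of $f$ on the compact set $\{\lambda\in\Lambda:\min_{j\in\mathcal I}\lambda_j\le r\}$ exceeds $f_0$. On the other hand, almost surely,

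$$f(\hat\lambda)\le f(\tau_n/p,\dots,\tau_n/p)+2\varepsilon_n\to f_0.$$

So $\hat\lambda$ eventually lies outside that set.

(b) Center $X$ so that $\mu=0$. Put

$$D=\mathrm{diag}(\nu),\quad H=(\Sigma_{11}+D)^{-1},\quad P(\nu)=(\Sigma_{11}H,0)=A_0-(DH,0),\quad g(\nu)=\Phi(P(\nu))-f_0.$$

By (a) and Lemma 2, it suffices to verify (5) and (6) for small $\delta$, with $F=f_n-f_0$ and $\varepsilon=\varepsilon_n$. Note that $\Phi(A_0)=f_0$ and $\Phi'(A_0)=0$.

*Verification of (5).* Let $A_\lambda=(S_{11},N)$ consist of the first $q$ rows of $S_\lambda$, so that $f(\lambda)=\Phi(A_\lambda)$. The identities $S_\lambda=I-\mathrm{diag}(\lambda^{-1})K_\lambda$ and $S_\lambda\{\Sigma+\mathrm{diag}(\lambda^{-1})\}=\Sigma$ give

$$\|A_\lambda-A_0\|\le C\delta,\qquad S_{11}(\Sigma_{11}+D)+N\Sigma_{21}=\Sigma_{11}.\tag{7}$$

By continuity, these also hold when $\lambda_{\mathcal J}$ has zero entries. Writing $P=P(\nu)$, we obtain

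$$A_\lambda=P+\Delta,\qquad \Delta=N(-\Sigma_{21}H,\ I).$$

If $s=0$, then $N=0$ by (2), which gives the second part of (5).

In general, let $\Delta_0=N(-\Sigma_{21}\Sigma_{11}^{-1},\ I)$, so that $\Delta_0X=NZ$. Since $PX$ depends only on $X_{\mathcal I}$, dominated convergence and [A] give

$$\Phi'(P)[\Delta_0]=E\{\nabla_u\rho(PX,X_{\mathcal I})^TNZ\}=0.$$

By (4) and the Cauchy–Schwarz inequality, $|\Phi'(P)[\Xi]|\le C\delta\|G\Xi\|$ for every $\Xi$. Moreover, $\|G(\Delta-\Delta_0)\|\le C\delta\|GN\|$ and $\|G\Delta\|\ge\|GN\|$. Taylor's formula at $P$ therefore yields

$$\Phi(A_\lambda)-\Phi(P)\ge c\|GN\|^2-C\delta^2\|GN\|\ge-C\delta^4,$$

which gives the first part of (5).

*Verification of (6).* Put $V=(D\Sigma_{11}^{-1},0)$ and $P_\theta=P(\theta\nu)$. Uniformly in $\theta\in[0,1]$, we have $P_\theta-A_0=-\theta\{V+O(\delta^2)\}$ and $dP_\theta/d\theta=-V+O(\delta^2)$. Hence

$$\frac{d}{d\theta}g(\theta\nu)=\theta\Big\{\int_0^1\Phi''\big(A_0+t(P_\theta-A_0)\big)[V,V]\,dt+O(\delta^3)\Big\}.$$

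Since $G$ has no zero column, $c\delta\le\|GV\|\le C\delta$. By (4), the derivative lies between $c\theta\delta^2$ and $C\theta\delta^2$ for small $\delta$. Integrating in $\theta$ gives (6). □

**Proof of Proposition 1.** Theorem 2 of Petersen and Müller (2019) states that, under (U0)–(U2), the supremum of $d(\hat L(z),L(z))$ over the ball is $O_p(n^{-1/(2(\alpha'-1))})$ for every $\alpha'>\alpha$.

The function $M(\cdot,z)-M(\cdot,z')$ has Lipschitz constant at most $C\|z-z'\|$. Consequently,

$$M(L(z'),z)-M(L(z),z)\le C\|z-z'\|\,d(L(z),L(z')).$$

For nearby $z,z'$, (U0) makes (U2) applicable, and so $d(L(z),L(z'))\le C\|z-z'\|^{1/(\alpha-1)}$. The two shrunken points in (3) differ uniformly by $O_p(n^{-1/2})$. Hence $\sup d(\hat R,R)=O_p(n^{-\kappa})$.

Finally, $d^2(y,R(x;\lambda))$ is bounded and uniformly Hölder in $t\in[0,1]^p$. Hoeffding's inequality on a grid of polynomial size shows that its sample mean is uniformly within $O_p(\sqrt{\log n/n})$ of $f$. □

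**Proof of Theorem 2.** Put $h=n^{-1}\sum_i(x_i-\bar x)(Y_i-\bar Y)^T$, $\hat\beta=\hat\Sigma^{-1}h$ and $b=\hat K_\lambda h$. Then $\hat R(x;\lambda)$ is the projection of $\bar Y+b^T(x-\bar x)$ onto $\Omega$. Almost surely, $b\to K_\lambda\Sigma\beta$ uniformly on $\Lambda$. Projection is 1-Lipschitz, so $R$ is continuous and $\hat R\to R$ uniformly. The last paragraph of the proof of Lemma 1 still applies, because on bounded sets $\omega\mapsto\|Y-\omega\|^2$ has the integrable Lipschitz constant $C(1+\|Y\|)$.

Suppose that $R(X;\lambda)=m(X)$ almost surely. Since $m(X)$ is interior, the projection is inactive and $K_\lambda\Sigma\beta=\beta$. By (2), $(I-T)\beta=0$, so $\lambda_j=\infty$ on $\mathcal I$. Thus [C] holds, and the proof of Theorem 1(a) gives the first claim.

By the first part of (7), $K_\lambda\Sigma\beta-\beta=O(\delta)$. The sample projection is therefore inactive on $\mathcal X$ for small $\delta$ and large $n$. Let $F$ be $f_n$ minus the least squares training error, so that $F=\|\hat\Sigma^{1/2}(\hat\beta-b)\|^2$ in this range. With $D=\mathrm{diag}(\nu)$ and $\hat H=(\hat\Sigma_{11}+D)^{-1}$, the normal equations give

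$$\{\hat\Sigma(\hat\beta-b)\}_1=Db_1,\qquad b_1=\hat H(h_1-\hat\Sigma_{12}b_2).$$

Completing the square, with $\hat Q=\hat\Sigma_{22}-\hat\Sigma_{21}\hat\Sigma_{11}^{-1}\hat\Sigma_{12}$, yields

$$F(\lambda)=\|\hat\Sigma_{11}^{-1/2}D\hat H(h_1-\hat\Sigma_{12}b_2)\|^2+\|\hat Q^{1/2}(\hat\beta_2-b_2)\|^2.\tag{8}$$

Let $g(\nu)=\|\hat\Sigma_{11}^{-1/2}D\hat Hh_1\|^2$. Then

$$F(\lambda)\ge g(\nu)-C\delta^2\|b_2\|+c\|b_2\|^2-C\|\hat\beta_2\|^2,$$

and $b_2=0$ when $s=0$. So (5) holds with $\varepsilon=C\|\hat\beta_2\|^2$. This is $O_p(1/n)$ because $\beta_2=0$.

Put $G=h_1^T\hat\Sigma_{11}^{-1}$, which tends to $\beta_{\mathcal I}^T$. Since $D\hat H\hat\Sigma_{11}=\hat\Sigma_{11}\hat HD$, the number $g(\nu)$ is the value of the quadratic $\|G(A-A_0)\hat\Sigma^{1/2}\|^2$ at $A=(\hat\Sigma_{11}\hat H,0)$. This quadratic satisfies (4), so the verification of (6) above applies. All constants can be chosen independent of large $n$, because $\hat\Sigma$ and $h$ converge almost surely. Lemma 2 completes the proof. □

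**Proof of Proposition 2.** The population criterion and, almost surely for $n\ge3$, the sample criterion have the form $(\omega-y)^2+\text{constant}$. On $[-4,4]$, such a function exceeds its minimum by at least the squared distance to its minimizer. This gives (U0), (U2) and [U] for any $B$, and (U1) holds on an interval. Also $m(x)=L(x)=x_1$, and independence gives [A]. The bias is $\nu_1^2/(1+\nu_1)^2$, which gives [B]–[D]. Condition [E] holds with $G=1$.

Sufficiency of $\tau_n=o(n^{1/3})$ follows from Theorem 2. For necessity, note that $v=\hat\Sigma_{11}$, $\hat Q$ and $h_1$ tend to one, that $\hat\Sigma_{12}=O_p(n^{-1/2})$, and that $n\hat\beta_2^2$ converges in law to $\chi_1^2$.

Take $\lambda=(\tau_n-s,s)$. All estimates below are uniform over bounded $s$. The second normal equation is

$$b_2=s\Big\{\hat Q(\hat\beta_2-b_2)+\frac{\hat\Sigma_{21}\,b_1}{v(\tau_n-s)}\Big\}.$$

Since $b_1=O_p(1)$, it gives $\hat\beta_2-b_2=\hat\beta_2/(1+s)+o_p(n^{-1/2})$. In particular, $\hat\Sigma_{12}b_2=O_p(1/n)$. The first term of (8) is thus $h_1^2/[v\{1+v(\tau_n-s)\}^2]+o_p(1/n)$. Expanding in $s$,

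$$F(\tau_n-s,s)=c_n+\frac{2s}{\tau_n^3}+\frac{\hat\beta_2^2}{(1+s)^2}+o_p(\tau_n^{-3}+n^{-1}),$$

where $c_n$ does not depend on $s$.

If $\tau_n$ is not $o(n^{1/3})$, pass to a subsequence along which $n/\tau_n^3\to\xi\in[0,\infty)$. For fixed $r>0$,

$$n\Big\{\inf_{0\le s\le r}F(\tau_n-s,s)-F(\tau_n-2r,2r)\Big\}\ge n\hat\beta_2^2\Big\{\frac1{(1+r)^2}-\frac1{(1+2r)^2}\Big\}-4r\xi+o_p(1).$$

Whenever the right side is positive, $\hat\lambda_2>r$. The probability that it is positive has a positive limit, which equals one if $\xi=0$. Both remaining claims follow. □

**Proof of Proposition 3.** Give the points $(\ell,1)$ real weights $w_\ell$ with sum one. The weighted Fréchet criterion at $(\ell,t)$ is

$$1+t^2-2t(2w_\ell-1).$$

If $w_\ell\le1/2$ for all $\ell\ge1$, its unique minimizer is $(0,t_*)$, where $t_*$ is the point of $[0,2]$ nearest to $2w_0-1$. The excess over the minimum is at least $(t-t_*)^2$ on leg 0, and at least $t^2+t_*^2$ on the other legs. In either case it is at least half the squared distance to the minimizer.

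The conditional probabilities of $Y$ are affine in $X_1$. Hence the weights defining $M(\cdot,z)$ are

$$w_0=(1+z_1)/2,\qquad w_\ell=(1-z_1)/10\quad(\ell\ge1),$$

and the global model holds. For $|z_1|\le\sqrt{10}$ and $\ell\ge1$, we have $w_\ell<0.42$. The sample weights converge almost surely, uniformly on bounded sets, so (U0) and (U2) follow. Condition (U1) holds because $\Omega$ is a union of six intervals.

Next, $0\preceq K_\lambda\preceq\Sigma^{-1}$, $\mu_1=0$ and $\Sigma_{11}=1$. Every $z\in\mathcal Z$ therefore satisfies $z_1^2\le\max_{x\in\mathcal X}(x-\mu)^T\Sigma^{-1}(x-\mu)=3$, which gives [U]. Condition [A] holds because $X_1$ is binary.

Write $v=\Sigma_{11}$, $a=\Sigma_{12}/v$ and $Q=\Sigma_{22}-a^2v$, so that $(v,a,Q)=(1,3/2,9/2)$. The least squares line of $X_2$ on $X_1$ passes through $x^*=(1,3)^T$, so $x^*-\mu=(1-\mu_1)(1,a)^T$. Since $I-S_\lambda=\{I+\Sigma\,\mathrm{diag}(\lambda)\}^{-1}$, inverting a $2\times2$ matrix shows that the shrunken point $z$ of $x^*$ satisfies

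$$1-z_1=\frac{1-\mu_1}{1+v\{\lambda_1+a^2\lambda_2/(1+Q\lambda_2)\}}.\tag{9}$$

The sample least squares line also passes through $x^*$, so (9) holds exactly with sample moments as well.

In the population, (9) equals $1/(\lambda_1+k)$, where $k\in[1,3/2]$ depends only on $\lambda_2\in[0,\infty]$. Thus $R(x^*;\lambda)\ne m(x^*)$ whenever $\lambda_1<\infty$, which proves [B] and [C]. For small $\nu_1$, the other two design points have $z_1=-1+O(\nu_1)$, and their fit is $o=m(x)$. The bias is then $\nu_1^2/\{2(1+k\nu_1)^2\}$, which proves [D].

Finally, $2\cdot\mathbf 1\{Y_i=(0,1)\}-1=x_{i1}$ for every observation, so the sample weights satisfy $2\hat w_0-1=z_1$ exactly. Fix a sufficiently large $r$. For $\lambda_1\ge r$ and all large $n$, the sample fit is $o$ where $x_1=-1$, and it is $(0,\hat z_1)$ at $x^*$. If $\hat\pi$ is the sample frequency of $x^*$, then

$$f_n(\lambda)=1-\hat\pi+\hat\pi(1-\hat z_1)^2.$$

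By Theorem 1(a), eventually $\hat\lambda_1\ge r$. By (9), $\hat\lambda_2$ therefore maximizes the strictly concave function

$$s\mapsto\tau_n-s+\frac{\hat a^2s}{1+\hat Qs}$$

over $[0,\tau_n-r]$. For large $n$ the maximizer is $(\hat a-1)/\hat Q$, which tends to $1/9$ almost surely. □
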